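\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\Us}{p\,\mathcal{U}_s\,q}
\newcommand{\Uw}{p\,\mathcal{U}_w\,q}

\begin{document}

\title{\LARGE \textbf{A Short Proof of a Certificate for p Until q\\ in Hybrid Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Han, Maghenem, and Sanfelice on hybrid systems. Under standard regularity of the flow map, the theorem derives the strong until formula from the weak one, two Lyapunov-like functions, and conditions that allow solutions to be continued. Along a solution that misses the target, one function limits the amount of flow and the other limits the number of jumps. A truncation of the first function replaces the comparison lemma, and no auxiliary hybrid system or invariance theorem is needed. With one more lemma, the same bounds prove those authors' criterion for pre-eventual conditional invariance (pre-ECI) when the flow set is closed. For general flow sets, two of the four cases of that criterion are false as stated, and we prove them with the flow set replaced by its closure.
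\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In linear temporal logic (LTL), the strong until formula $\Us$ asks that $q$ become true and that $p$ hold at all earlier times. The weak formula $\Uw$ also accepts solutions along which $p$ holds forever. To pass from the weak formula to the strong one, it must be shown that solutions reach the set where $q$ holds.

The classical tool for this is a function that is bounded below and decreases at a uniform rate outside the target. In \cite[Theorem 3.5]{PR}, such a function certifies eventuality for differential equations. In \cite[Theorem 1]{BD} and \cite[Theorem 1]{VM}, the idea is applied to hybrid systems, using one function that decreases along both flows and jumps. In \cite{HS}, Lyapunov-like conditions are given for the basic LTL operators. In \cite{TP}, the emphasis is on the accompanying need to show that solutions exist for long enough.

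Han, Maghenem, and Sanfelice \cite{HMS} use two functions instead of one. The first is governed by a scalar differential equation and the second by a scalar difference equation, and no uniform rate is assumed. Their main certificate is \cite[Theorem 6.5]{HMS}.\footnote{Statement numbers and comments on \cite{HMS} refer to the arXiv version.} Its proof transfers maximal solutions to an auxiliary hybrid system \cite[Lemma 6.4]{HMS}. It then follows the four cases in the proof of a pre-ECI criterion \cite[Theorem 4.4]{HMS}, which rests on the comparison lemma. We know of no simpler proof in the literature.

\subsection{Contributions}

Our observation is that a uniform rate is already implicit in the hypotheses of \cite{HMS}. Along a solution that misses the target, the first function is bounded below. Truncating it shows that it stays in a compact interval on which the scalar vector field is negative, so it decreases at least linearly in time. The contributions are as follows:
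\begin{itemize}
\item In Section~\ref{sec:bounds}, we prove this bound on the amount of flow, together with the bound used for jumps.
\item In Section~\ref{sec:until}, we deduce \cite[Theorem 6.5]{HMS}, in all four of its cases, under Assumption~\ref{ass}; see Theorem~\ref{thm:main}. The proof works with one solution to the original system. It needs neither eventual invariance nor an analysis of Zeno solutions.
\item In Section~\ref{sec:eci}, which is not used for the main theorem, we prove \cite[Theorem 4.4]{HMS} for closed flow sets and a corrected version for arbitrary ones; see Theorem~\ref{thm:eci}. Example~\ref{ex:eci} shows that a correction is necessary.
\end{itemize}
Arguing by uniform decrease is the idea of \cite{PR,BD}. The induction over jumps and the continuation of solutions are standard, and both appear in \cite{HMS}; see also \cite[Propositions 2.10 and 6.10]{GST}. We prove these steps in full. The only facts we quote are uniqueness for scalar Lipschitz equations and local existence for differential inclusions.

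\textbf{Notation.} We write $\cl(E)$, $\inte(E)$, and $\partial E$ for the closure, interior, and boundary of $E\subset\R^n$. The tangent cone $T_E(x)$ consists of the vectors $\eta$ with $\liminf_{h\to0^+}\operatorname{dist}(x+h\eta,E)/h=0$. The $j$-th iterate of a map $f$ is $f^j$.

\section{Preliminaries}

\subsection{Hybrid Systems}

As in \cite{GST}, a hybrid system $\HS=(C,F,D,G)$ on $\R^n$ is written
\begin{equation*}
\dot x\in F(x)\quad x\in C,\qquad\quad x^+\in G(x)\quad x\in D.
\end{equation*}
The domain of a hybrid arc $\phi$ is a finite or infinite union of sets $I^j\times\{j\}$, $j=0,1,\ldots$, ordered by $t+j$. The interval $I^0$ starts at $0$, and each $I^j$ other than the last is compact and ends where $I^{j+1}$ starts. Each map $t\mapsto\phi(t,j)$ is locally absolutely continuous. We call $(t,j)\in\dom\phi$ a \emph{flow time} if $t\in\inte(I^j)$, and a \emph{jump time} if $(t,j+1)\in\dom\phi$.

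\begin{definition}[Solutions]
A hybrid arc $\phi$ with $\phi(0,0)\in\cl(C)\cup D$ is a solution to $\HS$ if
\begin{itemize}
\item $\phi\in C$ at every flow time, and $\dot\phi\in F(\phi)$ at almost every flow time;
\item $\phi(t,j)\in D$ and $\phi(t,j+1)\in G(\phi(t,j))$ at every jump time.
\end{itemize}
\end{definition}

Let $T(\phi)$ and $J(\phi)$ be the suprema of $t$ and $j$ over $\dom\phi$. A solution is \emph{maximal} if it has no proper extension, \emph{nontrivial} if its domain is not a point, and \emph{complete} if $T(\phi)+J(\phi)=\infty$. A complete solution is \emph{eventually continuous} if it has finitely many jumps, and \emph{eventually discrete} if it has no flow times beyond some point of its domain. A solution has a \emph{finite escape time in} $E$ if it ends with a bounded interval $[t_J,T)\times\{J\}$ on which, as $t\nearrow T$, it stays in $E$ and $|\phi(t,J)|\to\infty$.

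Suppose that a solution $\phi$ lies in $E$ at every flow time, and let $v$ be $\mathcal C^1$. Wherever $\dot\phi$ exists, $\phi(t+h,j)=\phi(t,j)+h\dot\phi(t,j)+o(h)$. Hence, at almost every flow time,
\begin{equation}\label{eq:chain}
\dot\phi\in F(\phi)\cap T_E(\phi),\qquad \tfrac{d}{dt}v(\phi)=\langle\nabla v(\phi),\dot\phi\rangle .
\end{equation}

\subsection{Until Operators}

Let $P$ and $Q$ be the subsets of $\R^n$ on which the atomic propositions $p$ and $q$ are true.

\begin{definition}[$\Us$ and $\Uw$]
A solution satisfies $\Us$ if it is in $Q$ at some time and in $P$ at all earlier times. It satisfies $\Uw$ if it satisfies $\Us$ or is always in $P$. A formula is satisfied for $\HS$ if all maximal solutions from $P\cup Q$ satisfy it.
\end{definition}

\subsection{Standing Assumptions}

\begin{assumption}\label{ass}
On $C$, the map $F$ is outer semicontinuous, has nonempty convex values, and is bounded on bounded sets. On $D$, the values of $G$ are nonempty.
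\end{assumption}

This follows from \cite[Assumption 2.16]{HMS}, where we understand $F$ to be locally bounded also at the points of $\cl(C)\backslash C$, if there are any. Example~\ref{ex:bounded} shows that the theorem requires this reading.

We use the classical existence theorem \cite[Chapter 2, Section 1]{AC}: if $F$ is outer semicontinuous and bounded, with nonempty convex values, on a neighborhood of $x_o$, then $\dot x\in F(x)$ has a solution from $x_o$ on some interval $[0,\delta]$ with $\delta>0$.

\section{Bounds on Scalar Hybrid Arcs}\label{sec:bounds}

The first lemma is the key step.

\begin{lemma}[Flows]\label{lem:flow}
Let $f:\R\to\R$ be locally Lipschitz. Let $u$ be a scalar hybrid arc that does not increase at jumps and satisfies $\dot u\le f(u)$ at almost every flow time. Suppose that the maximal solution $y$ to $\dot y=f(y)$ from $a:=u(0,0)$ takes a value below $r$. If $u\ge r$ at every flow time, then $T(u)<\infty$.
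\end{lemma}

\begin{proof}
There exist $b>a$ and $c>0$ such that $f\le-c$ on $[r,b]$. Indeed, if $a<r$, take $b<r$, so that the interval is empty. If $a\ge r$, then $y$ is not constant, so by uniqueness it meets no zero of $f$. Since $y$ descends through $[r,a]$, we have $f<0$ there, and continuity provides $b$ and $c$.

The truncation $m:=\min\{u,b\}$ does not increase at jumps. At almost every flow time, either $u<b$ and $\dot m=\dot u\le-c$, or $m$ is at its maximum $b$ and $\dot m=0$. Hence $m\le a<b$ throughout, which means that $m=u$. Thus $r\le u(t,j)\le a-ct$ at every flow time, and $t$ is bounded.
\end{proof}

\begin{lemma}[Jumps]\label{lem:jump}
Let $f:\R\to\R$ be nondecreasing. Let $u$ be a scalar hybrid arc that does not increase along flows and satisfies $u(t,j+1)\le f(u(t,j))$ at every jump time. Then $u(t,j)\le f^j(u(0,0))$ on $\dom u$.
\end{lemma}

\begin{proof}
Flows preserve the bound. At a jump, the bound for $j$ gives $u(t,j+1)\le f(u(t,j))\le f^{j+1}(u(0,0))$.
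\end{proof}

\section{Sufficient Conditions for $\Us$}\label{sec:until}

Let $C_s:=(C\cap P)\backslash Q$ and $D_s:=(D\cap P)\cup Q$.

\begin{theorem}[$\Us$ via two functions]\label{thm:main}
Let $\HS$ satisfy Assumption~\ref{ass} and let $P\subset C\cup D$. Then $\Us$ is satisfied for $\HS$ under the following conditions:
\begin{itemize}
\item[1)] $\Uw$ is satisfied for $\HS$.
\item[2)] For some $\mathcal C^1$ function $v:\R^n\to\R$, locally Lipschitz $f_c:\R\to\R$, and $r_1\in\R$,
\begin{equation}\label{eq:v}
\begin{aligned}
&\langle\nabla v(x),\eta\rangle\le f_c(v(x))\\
&\qquad\forall x\in\cl(C_s),\ \forall\eta\in F(x)\cap T_{\cl(C_s)}(x),\\
&v(\eta)\le v(x)\quad\forall x\in D\cap P,\ \forall\eta\in G(x),
\end{aligned}
\end{equation}
and each maximal solution to $\dot y=f_c(y)$ from $v(P\backslash Q)$ enters $(-\infty,r_1)$.
\item[3)] For some $\mathcal C^1$ function $w:\R^n\to\R$, nondecreasing $f_d:\R\to\R$, and $r_2\in\R$,
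\begin{equation}\label{eq:w}
\begin{aligned}
&\langle\nabla w(x),\eta\rangle\le 0\\
&\qquad\forall x\in\cl(C_s),\ \forall\eta\in F(x)\cap T_{\cl(C_s)}(x),\\
&w(\eta)\le f_d(w(x))\quad\forall x\in D\cap P,\ \forall\eta\in G(x),
\end{aligned}
\end{equation}
and each maximal solution to $z^+=f_d(z)$ from $w(P\backslash Q)$ enters $(-\infty,r_2)$.
\item[4)] With $S_1:=\{x\in\cl(C_s):v(x)<r_1\}$ and $S_2:=\{x\in D_s:w(x)<r_2\}$, one of the following holds:
\begin{itemize}
\item[4a)] $S_1\subset Q$, and all complete solutions from $P\backslash Q$ are eventually continuous;
\item[4b)] $S_2\subset Q$, and all complete solutions from $P\backslash Q$ are eventually discrete;
\item[4c)] $S_1\cup S_2\subset Q$.
\end{itemize}
\item[5)] No maximal solution has a finite escape time in $C_s$.
\item[6)] The maximal solutions from $((P\backslash Q)\cap\partial C)\backslash D$ are nontrivial.
\end{itemize}
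\end{theorem}

\begin{proof}
Suppose that a maximal solution $\phi$ from $P\cup Q$ violates $\Us$. By item 1), $\phi$ is always in $P$, so it never meets $Q$. Thus $\phi\in C_s$ at flow times and $\phi\in D\cap P$ at jump times. By \eqref{eq:chain}--\eqref{eq:w}, the arcs $v\circ\phi$ and $w\circ\phi$ satisfy the inequalities for flows and jumps in Lemmas~\ref{lem:flow} and~\ref{lem:jump}, respectively. Write $T=T(\phi)$ and $J=J(\phi)$.

\emph{The domain of $\phi$ is bounded.} If $S_1\subset Q$, then $v(\phi)\ge r_1$ at every flow time, so $T<\infty$ by Lemma~\ref{lem:flow}. If $S_2\subset Q$, choose $N$ with $f_d^N(w(\phi(0,0)))<r_2$. By Lemma~\ref{lem:jump}, a jump time $(t,N)$ would give $\phi(t,N)\in S_2\subset Q$, so $J\le N$. A complete $\phi$ would have $T=\infty$ under 4a), $J=\infty$ under 4b), and one or the other under 4c). Hence $\phi$ is not complete.

\emph{The solution $\phi$ can be extended.} First suppose that $(T,J)\notin\dom\phi$. By item 5), there is $R$ such that $|\phi(\tau,J)|\le R$ for flow times $(\tau,J)$ with $\tau$ arbitrarily close to $T$. Let $M$ bound $F$ on $\{x\in C:|x|\le R+1\}$, and take such a $\tau$ with $M(T-\tau)<1$. On $[\tau,T)$, the arc $\phi(\cdot,J)$ cannot leave the ball of radius $R+1$, so it is Lipschitz and extends to $T$ as a solution.

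Now suppose that $(T,J)\in\dom\phi$, and let $x:=\phi(T,J)\in P\backslash Q\subset C\cup D$. If $x\in D$, we append a jump, since $G(x)\ne\emptyset$. Otherwise $x\in C\backslash D$, and some solution flows from $x$: by the existence theorem if $x\in\inte(C)$, and by item 6) if $x\in\partial C$. Since $x\in C$, appending this flow to $\phi$ gives a solution. In every case, the maximality of $\phi$ is contradicted.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 6.5]{HMS}. Items 4c) and 4d) of that result each consist of our item 4c) and one further requirement, respectively on the time domains of solutions and on $G(S_2)$. That the latter is dispensable was noted in \cite[Remark 6.6]{HMS}. We have not used the assumptions in \cite{HMS} that $P$ and $Q$ are closed and that $r_1,r_2>0$.
\end{remark}

The next example shows that local boundedness of $F$ only at points of $C$ would not suffice.

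\begin{example}\label{ex:bounded}
In $\R^2$, let $C=\{x_1<0\}$, $D=\{x_1=0\}$, $P=C\cup D$, $Q=\{(1,0)\}$, and $G\equiv(1,0)$. With $g(s)=s\sin(1/s)$, let $F(x)=(1,g'(x_1))$ on $C$ and $F(x)=(1,0)$ elsewhere. Take $v=w=2-x_1$, $f_c\equiv-1$, $f_d(z)=z-1$, and $r_1=r_2=1$. Then $F$ is continuous on $C$, the sets $S_1$ and $S_2$ are empty, and items 1)--6) hold. Yet a maximal solution from $C$ has unbounded variation as $x_1\nearrow0$, so it reaches neither $D$ nor $Q$. \hfill$\triangle$
\end{example}

\section{Sufficient Conditions for pre-ECI}\label{sec:eci}

A property holds \emph{eventually} if it holds from some point of the domain onward. A set $\mathcal A$ is \emph{pre-ECI} with respect to $\mathcal O$ for $\HS$ if every complete solution from $\mathcal O$ is eventually in $\mathcal A$. Accordingly, we understand the convergence of the scalar systems in \cite[Theorem 4.4]{HMS} to mean that their solutions are eventually below the threshold. One more lemma is needed; it is an instance of Gronwall's argument.

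\begin{lemma}[Staying below]\label{lem:stay}
Let $f$, $u$, and $y$ be as in Lemma~\ref{lem:flow}, without the assumption that $u\ge r$. If $y$ is eventually below $r$, then $u$ stays below $r$ once it is below $r$.
\end{lemma}

\begin{proof}
If $f(s)\le0$, then the sign of $e:=u-s$ never increases. This is clear at jumps. On a compact interval of flow, $\dot e\le f(u)-f(s)\le L|e|$ for some $L$. So $e\exp(-Lt)$ does not increase while $e>0$, and $e\exp(Lt)$ does not increase while $e<0$. Hence $e$ can neither leave $0$ upward nor reach $0$ from below.

If $f(r)\le0$, take $s=r$. If $f(r)>0$, then $y$ cannot cross $r$ downward, so $y<r$ at all times. Hence $a<r$ and $f(s)\le0$ for some $s\in[a,r)$, since otherwise $y$ would reach $r$. Then $u\le s<r$ throughout.
\end{proof}

\begin{theorem}[pre-ECI]\label{thm:eci}
Let $\mathcal O\subset C\cup D$ and $\mathcal A\subset\R^n$. Let $v,w$ be $\mathcal C^1$, $f_c$ locally Lipschitz, and $f_d$ nondecreasing. Then $\mathcal A$ is pre-ECI with respect to $\mathcal O$ for $\HS$ under the following conditions:
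\begin{itemize}
\item[1)] \eqref{eq:v} holds with $C$ and $D$ in place of $\cl(C_s)$ and $D\cap P$, and each maximal solution to $\dot y=f_c(y)$ from $v(\mathcal O)$ is eventually below $r_1$.
\item[2)] \eqref{eq:w} holds with the same replacements, and each maximal solution to $z^+=f_d(z)$ from $w(\mathcal O)$ is eventually below $r_2$.
\item[3)] With $S_1:=\{x\in C:v(x)<r_1\}$, $S_1':=\{x\in\cl(C):v(x)<r_1\}$, and $S_2:=\{x\in D:w(x)<r_2\}$, one of the following holds:
\begin{itemize}
\item[3a)] $S_1\subset\mathcal A$, and all complete solutions from $\mathcal O$ are eventually continuous;
\item[3b)] $S_2\subset\mathcal A$, and all complete solutions from $\mathcal O$ are eventually discrete;
\item[3c)] $S_1'\cup S_2\subset\mathcal A$, and each complete solution $\phi$ from $\mathcal O$ is eventually discrete or has $T(\phi)=\infty$;
\item[3d)] $S_1'\cup S_2\subset\mathcal A$ and $G(S_2)\cap\cl(C)\subset S_1'$.
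\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
Let $\phi$ be a complete solution from $\mathcal O$. By \eqref{eq:chain} and Lemmas~\ref{lem:flow} and~\ref{lem:stay}, $v(\phi)<r_1$ eventually if this inequality holds once or if $T(\phi)=\infty$. By Lemma~\ref{lem:jump}, $w(\phi)<r_2$ eventually if $J(\phi)=\infty$. So an eventually continuous $\phi$ is eventually in $S_1\subset S_1'$, and an eventually discrete $\phi$ is eventually in $S_2$.

Any other $\phi$ falls under 3c) or 3d). It has infinitely many intervals $I^j$ of positive length, and its jumps are eventually from $S_2$. Moreover, $v(\phi)<r_1$ eventually. Under 3c), this is because $T(\phi)=\infty$. Under 3d), a sufficiently late jump that starts an interval of positive length lands in $G(S_2)\cap\cl(C)\subset S_1'$. Finally, each point of $\dom\phi$ is a jump time or belongs to an interval of positive length, on which $\phi\in\cl(C)$. Hence $\phi$ is eventually in $S_2\cup S_1'\subset\mathcal A$.
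\end{proof}

Items 3a) and 3b) are those of \cite[Theorem 4.4]{HMS}, and so are 3c) and 3d) when $C$ is closed. In general, the last two are stated there with $C$ and $S_1$ in place of $\cl(C)$ and $S_1'$. The following example shows that both then fail.

\begin{example}[Timer]\label{ex:eci}
Let $C=\mathcal A=(0,1]$, $D=\mathcal O=\{1\}$, $F\equiv1$, and $G\equiv0$. Let $v$, $w$, $f_c$, and $f_d$ be identically zero, and let $r_1=r_2=1$. Items 1) and 2) hold, $S_1\cup S_2=\mathcal A$, and $G(S_2)\cap C=\emptyset$. The only maximal solution from $\mathcal O$ jumps to $0$, flows to $1$, and repeats, so $T(\phi)=J(\phi)=\infty$. Thus the hypotheses of \cite[Theorem 4.4]{HMS} hold, with both 3c) and 3d). However, $\phi=0\notin\mathcal A$ after every jump. \hfill$\triangle$
\end{example}

\section{Conclusion}

The certificate for $\Us$ in \cite[Theorem 6.5]{HMS} reduces to two facts about a solution that stays in $P\backslash Q$: its domain is bounded, and it can be extended. The first follows from a truncation and an induction, and the second from local existence. The same scalar bounds, with Gronwall's argument, give the pre-ECI criterion of \cite{HMS} once the closure of the flow set is used in its last two cases.

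\end{document}
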